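# Quantum hypothesis testing from a single subsystem, down to zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer who holds one piece of one many-body system cannot rely on the many-copy theory of hypothesis testing. The errors then depend on the exponentially small eigenvalues of reduced density matrices. In conformal field theory these can be accessed through local modular Hamiltonians. Interacting lattice models offer no such formula, and even at nonzero temperature a reduced density matrix need not be comparable to a Gibbs state.

We prove that its spectrum is nevertheless controlled by thermodynamics, for every spin system with bounded finite-range interactions in any dimension $d$. In a thermal state, the Rényi entropies of a box, of every positive order other than one, agree with those of the isolated box up to an area term. For translation-invariant interactions we deduce the exact Chernoff exponent between any two nonzero temperatures of the same Hamiltonian, and the exact Stein exponent when the null state is ergodic. For the same interactions we prove a universal law at zero temperature. One cube of side $\ell$ distinguishes any ergodic state whose entropy density exceeds the residual entropy from any ground state, with type II error at most $\exp(-c\,\ell^{d+1})$. No gap or decay of correlations is assumed, and the power $d+1$ cannot be improved in general. With $n$ disjoint cubes of the same sample, the exponent is at least of order $n\,\ell^{d+1}$.

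## 1 Introduction

This paper has three aims: i) to control the whole spectrum of the reduced density matrix (RDM) of a thermal state or ground state of a lattice Hamiltonian, ii) to deduce the optimal errors for telling two temperatures apart from one subsystem, and iii) to find how much smaller the error becomes when one of the two states is a ground state.

Our starting point is the work of de Boer, Godet, Kastikainen and Keski-Vakkuri [1]. Their recurring example is a subsystem of a global thermal state, with inverse temperature $\beta_2$ under the null hypothesis $\rho$ and $\beta_1$ under the alternative $\sigma$. For an interval of length $\ell\gg\beta_2$ in a conformal field theory of central charge $\mathsf c$, the relative entropy in their section 7.2 has two regimes:

$$
S(\rho\|\sigma)\simeq\frac{\pi\mathsf c}{6\beta_1}\Big(1-\frac{\beta_1}{\beta_2}\Big)^2\ell\quad(\beta_1\ll\ell),\qquad 
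S(\rho\|\sigma)\simeq\frac{\pi^2\mathsf c}{18\beta_2^2}\,\ell^2\quad(\beta_1=\infty). \tag{1.1}
$$

The first is a free energy difference. The second grows faster than the volume. It reflects the Bisognano–Wichmann form [2] of the vacuum modular Hamiltonian, whose local inverse temperature grows with the distance to the boundary. The derivation of both uses conformal symmetry. The same authors note that access to arbitrarily many copies is unrealistic, and suggest using evenly spaced subsystems of one sample instead. We ask how much of (1.1) survives for a general interacting system, as a statement about errors in a single sample.

At nonzero temperature, the usual approach is to show that the RDM and the Gibbs state of the isolated region bound each other up to subexponential factors. This *weak Gibbs property* holds in one dimension and at high temperature, where it leads to error exponents [3–6]. At any temperature, Stein's lemma is known if the alternative is replaced by the isolated Gibbs state [7]. But Pettinari [8] recently showed that the weak Gibbs property can fail for finite-range interactions, and Wesle [9] showed that the free energy formula for the relative entropy can fail as well. A different approach is therefore needed.

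For general ground states, concentration of the subsystem energy [10] gives error exponents of the order of the volume. Faster decay is available in special cases: for the Schmidt coefficients of gapped chains [11], and for the emptiness formation probability of XXZ models, where the power $\ell^{d+1}$ appears [12]. The lattice Bisognano–Wichmann ansatz has numerical support [13]. Thermodynamic bounds on entanglement have been derived from the mean energy [14–16], but the mean energy does not see small eigenvalues. An admixture of the maximally mixed state with weight $\ell^{-d}$ costs bounded energy, and it makes every Rényi entropy of order below one nearly maximal. For those orders even a spectral gap does not ensure an area law [17].

Our results hold for bounded finite-range interactions on $\mathbb Z^d$. Section 2 fixes the setup. In section 3 we prove the basic estimate, Theorem 1. For a box $A$ with partition function $Z_A$, in any thermal state, it gives

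$$
\log\operatorname{Tr}\sigma_A^\alpha=\log\frac{Z_A(\alpha\beta)}{Z_A(\beta)^\alpha}+O(\beta|\partial A|)\qquad\text{uniformly in }0<\alpha\le1. \tag{1.2}
$$

It also gives an upper bound for ground states that remains useful down to $\alpha\sim1/\ell$.

In section 4 we treat two nonzero temperatures of one Hamiltonian. For translation-invariant interactions we obtain the Stein exponent for an ergodic null state (Theorem 3), and the trade-off between the two error exponents, including the Chernoff exponent (Theorem 4). Phase transitions are allowed.

In section 5 we prove the lattice counterpart of the second regime in (1.1). Suppose that the interaction is translation invariant, and that the null state is ergodic with entropy density above the residual entropy. For large $\ell$ and $\beta_1$, measuring $n$ disjoint cubes separately gives a small type I error and a type II error of at most

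$$
\exp\big(-c\,n\,\ell^d\min(\beta_1,\ell)\big). \tag{1.3}
$$

This follows from Theorem 5. Two examples show that the dependence on $\ell$ is optimal, and that the underlying finite-size bound fails if entropy is replaced by energy.

The proof uses the Poisson form of the Dyson series, familiar from [18]. Decomposing a boundary coupling into product operators is also the starting point of [19]. The idea of exploiting many parallel cuts comes from [11, 20]. The new ingredient is a recursion for an operator that dominates all imaginary-time evolutions driven from the boundary.

## 2 Review of hypothesis testing in a subsystem

### 2.1 Setup

Each site of $\mathbb Z^d$ carries $\mathbb C^q$, and distances are taken in the maximum norm. The interaction consists of Hermitian terms $h_X$ acting on sets $X$ of diameter at most $r$, where $r\ge1$. We fix finite expansions

$$
h_X=-\sum_{\nu\in I_X}g_\nu U_\nu,\qquad g_\nu>0,\qquad \sum_{X\ni x}\sum_{\nu\in I_X}g_\nu\le J\quad\text{for all }x, \tag{2.1}
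$$

where $J>0$ and each $U_\nu$ is a tensor product of single-site unitaries on $X$. Every bounded finite-range interaction has such an expansion, for example in generalized Pauli operators.

For a finite region $A$, let $H_A=\sum_{X\subset A}h_X$, with lowest eigenvalue $E_A$. For $b>0$ define

$$
Z_A(b)=\operatorname{Tr}e^{-bH_A}=e^{-bF_A(b)},\qquad \gamma_A^b=\frac{e^{-bH_A}}{Z_A(b)},\qquad \Sigma_A(b)=\log\operatorname{Tr}e^{-b(H_A-E_A)}.
$$

We put $F_A(\infty)=E_A$, and note that $F_A(b)\le E_A$.

The boundary $\partial A$ is the set of sites of $A$ within distance $r$ of the complement. Removing boundaries repeatedly gives $A_0=A$ and $A_{j+1}=A_j\setminus\partial A_j$. All our error terms are multiples of the *surface energy*

$$
w_A=J\max_j|\partial A_j|. \tag{2.2}
$$

For a box, or a union of boxes at mutual distances greater than $r$, this equals $J|\partial A|$. For a cube of side $\ell$ it is at most $2drJ\ell^{d-1}$.

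An *equilibrium state* at $\beta\in(0,\infty]$ is a KMS state of the infinite lattice if $\beta<\infty$, and a ground state if $\beta=\infty$ [21]. It need not be unique or translation invariant. Its RDM on $A$ is $\sigma_A$, and $K_A=-\log\sigma_A$ is the modular Hamiltonian.

### 2.2 Errors and the rank test

A test is an operator $0\le T\le1$ on $A$, representing acceptance of $\rho$. Its errors are $P_{\rm I}=\operatorname{Tr}\rho_A(1-T)$ and $P_{\rm II}=\operatorname{Tr}\sigma_AT$. Symmetric testing minimizes their sum. Asymmetric testing is described by

$$
D_H^\varepsilon(\rho_A\|\sigma_A)=-\log\min\{P_{\rm II}:P_{\rm I}\le\varepsilon\},\qquad 0<\varepsilon<1.
$$

Let $M\ge0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, and let $k\ge1$ be real. The *rank test* $T_k(M)$ projects onto the eigenvectors with index $j>k$. Its complement has rank at most $k$. For $j>k$ we have $\lambda_j^\alpha\le\operatorname{Tr}M^\alpha/k$. Writing $\lambda_j=\lambda_j^{1-\alpha}\lambda_j^\alpha$ gives the first bound below, and Hölder's inequality gives the second:

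$$
\operatorname{Tr}M\,T_k(M)\le k\Big(\frac{\operatorname{Tr}M^\alpha}{k}\Big)^{1/\alpha}\quad(0<\alpha\le1),\qquad
\operatorname{Tr}\rho_A\big(1-T_k(M)\big)\le k\Big(\frac{\operatorname{Tr}\rho_A^\alpha}{k}\Big)^{1/\alpha}\quad(\alpha\ge1). \tag{2.3}
$$

### 2.3 Thermal states

Let $W_A$ be the sum of the terms that meet both $A$ and its complement, so that $\|W_A\|\le w_A$. For $\beta<\infty$, the RDM $\sigma_A$ is a limit of states with a *finite environment*,

$$
\operatorname{Tr}_B\frac{e^{-\beta H}}{\operatorname{Tr}e^{-\beta H}},\qquad H=H_A+W_A+H^{\rm env}. \tag{2.4}
$$

Here $B$ is a finite set of sites outside $A$, and $H^{\rm env}$ is a Hermitian operator on $B$ that need not be local. Appendix A gives the proof.

We use two known bounds, the first due to Hiai and Petz [22]:

$$
K_A\le\beta H_A+\log Z_A(\beta)+2\beta w_A,\qquad S(\sigma_A\|\gamma_A^\beta)\le2\beta w_A. \tag{2.5}
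$$

To check them, let $\hat\sigma$ and $\gamma^{\rm env}$ be the Gibbs states of $H$ and $H^{\rm env}$. The logarithms of $\hat\sigma$ and $\gamma_A^\beta\otimes\gamma^{\rm env}$ differ by at most $2\beta w_A$ in norm. Monotonicity of relative entropy gives the second bound. It also gives

$$
S(\mu\|\hat\sigma_A)\le S(\mu\otimes\gamma^{\rm env}\|\hat\sigma)\le S(\mu\|\gamma_A^\beta)+2\beta w_A
$$

for every state $\mu$ on $A$, which is the first bound. Both pass to the limit.

### 2.4 Translation-invariant interactions

When the interaction is translation invariant, we choose (2.1) to be so too. The following facts are standard [21, 23]. Along cubes, the limits

$$
p(b)=\lim\frac{\log Z_A(b)}{|A|},\qquad u_0=\lim\frac{E_A}{|A|}
$$

exist, and $p$ is convex. A translation-invariant equilibrium state at $b<\infty$ with energy density $u$ has entropy density $p(b)+bu$. The possible values of $u$ fill the interval $-\partial p(b)$, where $\partial p$ is the subdifferential. Both endpoints are attained by ergodic states, meaning extremal translation-invariant states.

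The function $p(b)+bu_0=\lim\Sigma_A(b)/|A|$ is nonnegative and nonincreasing. Its limit as $b\to\infty$ is the *residual entropy* $s_0$. The third law of thermodynamics, when it holds, says that $s_0=0$.

We say that a sequence of states $\mu_A$ has *sharp entropy density* $s$ if the observable $-|A|^{-1}\log\mu_A$ converges to $s$ in $\mu_A$-probability. By the quantum Shannon–McMillan theorem [24], the RDMs of an ergodic state on growing boxes have this property, with $s$ the entropy density.

For such a sequence and any $\delta>0$, discarding the large eigenvalues gives operators $\mu_A'$ with

$$
0\le\mu_A'\le e^{-(s-\delta)|A|},\qquad\|\mu_A-\mu_A'\|_1\to0. \tag{2.6}
$$

In particular, projectors of rank at most $e^{s'|A|}$ with $s'<s$ have $\mu_A$-probability tending to zero.

## 3 The spectrum of the modular Hamiltonian

All later results rest on the estimates of this section. They do not require translation invariance.

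**Theorem 1.** *Let $\sigma$ be an equilibrium state of (2.1) at $\beta\in(0,\infty]$, and let $A$ be a finite region.*

*(a) If $\beta<\infty$, then for every $\alpha>0$,*

$$
\Big|\log\operatorname{Tr}\sigma_A^\alpha-\log\frac{Z_A(\alpha\beta)}{Z_A(\beta)^\alpha}\Big|\le4\max(1,\alpha)\,\beta w_A. \tag{3.1}
$$

*(b) For $0<\alpha\le1$ and every finite $b$ with $0<b\le\alpha\beta$,*

$$
\log\operatorname{Tr}\sigma_A^\alpha\le\Sigma_A(b)+2b\Big(1+\frac1\alpha\Big)w_A. \tag{3.2}
$$

*For a ground state, every $b>0$ is allowed.*

The environment acts on $A$ by inserting operators at the boundary during imaginary-time evolution. Any single history of insertions obeys the thermodynamic bound. The difficulty is to average over histories, because for $\alpha<1$ averaging can increase $\operatorname{Tr}M^\alpha$ enormously. We will show that each layer of $A$ removes a fraction $\alpha$ of this excess.

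### 3.1 Driven propagators

Fix a finite $\tau>0$. A *driven propagator* of $A$ is a product

$$
Y=e^{-t_0H_A}V_1e^{-t_1H_A}\cdots V_me^{-t_mH_A},\qquad t_i\ge0,\quad\sum_it_i=\frac\tau2, \tag{3.3}
$$

where the $V_i$ are unitaries supported in $\partial A$. Every such $Y$ is invertible.

Hölder's inequality for Schatten norms holds for all positive exponents. It gives

$$
\|Y\|_{2\alpha}\le\prod_i\|e^{-t_iH_A}\|_{\alpha\tau/t_i}=\prod_iZ_A(\alpha\tau)^{t_i/\alpha\tau}.
$$

Therefore

$$
\operatorname{Tr}(YY^\dagger)^\alpha\le Z_A(\alpha\tau)\qquad\text{for all }\alpha>0. \tag{3.4}
$$

Next let $H=H_0-\sum_\nu g_\nu U_\nu$, where $H_0$ is self-adjoint and bounded below and the sum is finite. Put $g=\sum_\nu g_\nu$. Let $\omega$ be a Poisson process on $[0,t]$ in which the mark $\nu$ arrives at rate $g_\nu$. The history with times $t_1<\dots<t_m$ and marks $\nu_1,\dots,\nu_m$ has probability density $e^{-gt}\prod_i g_{\nu_i}$. The Dyson series can thus be written as

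$$
e^{-tH}=e^{gt}\,\mathbb E\big[e^{-t_1H_0}U_{\nu_1}e^{-(t_2-t_1)H_0}\cdots U_{\nu_m}e^{-(t-t_m)H_0}\big]. \tag{3.5}
$$

### 3.2 An envelope for all histories

**Lemma 1.** *For every finite $A$ there is a positive definite operator $\Gamma_A$ on $A$, depending only on $\tau$ and the terms inside $A$, with the following properties.*

1. *$YY^\dagger\le\Gamma_A$ for every driven propagator $Y$ of $A$.*
2. *$\operatorname{Tr}\Gamma_A^\alpha\le Z_A(\alpha\tau)\,e^{2\max(1,\alpha)\tau w_A}$ for every $\alpha>0$.*

*Proof.* For the empty region the Hilbert space is $\mathbb C$, and we set $\Gamma_\emptyset=1$. Otherwise let $A'=A\setminus\partial A$ and write $H_A=H_{A'}+W$. Here $W$ contains the terms inside $A$ that meet $\partial A$. Their total rate $g$ satisfies $\|W\|\le g\le J|\partial A|$.

Each $U_\nu$ occurring in $W$ factorizes as $U_\nu'\otimes U_\nu''$ between $A'$ and $\partial A$. Its set $X$ has diameter at most $r$ and meets the complement of $A'$. So $U_\nu'$ is supported in $\partial A'$.

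Apply (3.5) with $H_0=H_{A'}$ to each exponential in (3.3). The independent Poisson processes on consecutive intervals join into one process $\omega$ on $[0,\tau/2]$. The $V_i$ act trivially on $A'$, so

$$
Y=e^{g\tau/2}\,\mathbb E\,[\,Y_\omega\otimes V_\omega\,].
$$

Here $V_\omega$ is a unitary on $\partial A$. The factor $Y_\omega$ is the driven propagator of $A'$ with the insertions $U_\nu'$ prescribed by $\omega$, and it *does not depend on $Y$*. Define

$$
G=\mathbb E\,Y_\omega Y_\omega^\dagger,\qquad\Gamma_A=e^{g\tau}\,G\otimes1_{\partial A}. \tag{3.6}
$$

For any vector $v$, convexity of the squared norm gives

$$
\|Y^\dagger v\|^2\le e^{g\tau}\,\mathbb E\|(Y_\omega\otimes V_\omega)^\dagger v\|^2=\langle v|\Gamma_A|v\rangle.
$$

This proves the first property for every region.

For the second property, introduce the excess

$$
x_A=\log\frac{\operatorname{Tr}\Gamma_A^\alpha}{Z_A(\alpha\tau)},\qquad x_\emptyset=0.
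$$

We have $\operatorname{Tr}\Gamma_A^\alpha=e^{\alpha\tau g}q^{|\partial A|}\operatorname{Tr}G^\alpha$. Since $\|W\|\le g$, we also have $Z_A(\alpha\tau)\ge e^{-\alpha\tau g}q^{|\partial A|}Z_{A'}(\alpha\tau)$. Hence

$$
x_A\le2\alpha\tau J|\partial A|+\log\frac{\operatorname{Tr}G^\alpha}{Z_{A'}(\alpha\tau)}. \tag{3.7}
$$

If $\alpha\ge1$, the last term is nonpositive by (3.4) and the triangle inequality for $\|\cdot\|_\alpha$. This settles that case.

Now let $0<\alpha<1$. The first property for $A'$ says that $Y_\omega Y_\omega^\dagger\le\Gamma_{A'}$. The function $y\mapsto y^{\alpha-1}$ is operator decreasing, so $\Gamma_{A'}^{\alpha-1}\le(Y_\omega Y_\omega^\dagger)^{\alpha-1}$. With (3.4), this gives

$$
\operatorname{Tr}\big[\Gamma_{A'}^{\alpha-1}\,Y_\omega Y_\omega^\dagger\big]\le\operatorname{Tr}(Y_\omega Y_\omega^\dagger)^\alpha\le Z_{A'}(\alpha\tau).
$$

The left side is linear in $Y_\omega Y_\omega^\dagger$, so we can average it without loss:

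$$
\operatorname{Tr}\big[\Gamma_{A'}^{\alpha-1}G\big]\le Z_{A'}(\alpha\tau). \tag{3.8}
$$

Work in an eigenbasis of $\Gamma_{A'}$, with eigenvalues $a_i$. Concavity of $y^\alpha$ and the scalar Hölder inequality give

$$
\operatorname{Tr}G^\alpha\le\sum_i(G_{ii})^\alpha=\sum_i\big(a_i^{\alpha-1}G_{ii}\big)^\alpha\big(a_i^\alpha\big)^{1-\alpha}
\le\Big(\operatorname{Tr}\Gamma_{A'}^{\alpha-1}G\Big)^\alpha\Big(\operatorname{Tr}\Gamma_{A'}^\alpha\Big)^{1-\alpha}.
$$

By (3.8), the right side is at most $Z_{A'}(\alpha\tau)\,e^{(1-\alpha)x_{A'}}$. Substituting in (3.7) yields the recursion

$$
x_A\le2\alpha\tau J|\partial A|+(1-\alpha)\,x_{A'}. \tag{3.9}
$$

Iterating until the region is empty, we obtain

$$
x_A\le2\alpha\tau J\sum_{j\ge0}(1-\alpha)^j|\partial A_j|\le2\tau w_A.\qquad\blacksquare
$$

### 3.3 Domination of reduced density matrices

The envelopes dominate the RDM on any number of regions at once.

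**Lemma 2.** *Let $\sigma$ be an equilibrium state at $\beta\in[\tau,\infty]$, and let $A$ be the union of disjoint finite regions $A^1,\dots,A^n$. Then*

$$
\sigma_A\le\bigotimes_{i=1}^n\Big(e^{\tau\,(F_{A^i}(\beta)+2w_{A^i})}\,\Gamma_{A^i}\Big). \tag{3.10}
$$

*Proof.* Write $H_A+W_A=\sum_iH_{A^i}+W$. A term of $W$ meets $A$ but lies in no single $A^i$, so it meets each $A^i$ only within $\partial A^i$. The total rate of $W$ is therefore $g\le\sum_iw_{A^i}$.

Suppose that $H=\sum_iH_{A^i}+H^{\rm env}+W$, where $H^{\rm env}$ acts outside $A$ and is bounded below. Expanding in $W$ by (3.5) gives

$$
e^{-\tau H/2}=e^{g\tau/2}\,\mathbb E\,[\,Y_\omega\otimes N_\omega\,].
$$

Here $Y_\omega$ is a tensor product of driven propagators of the $A^i$. Thus $Y_\omega Y_\omega^\dagger\le\Gamma$, where $\Gamma=\bigotimes_i\Gamma_{A^i}$. The operator $N_\omega$ is a product of unitaries and factors $e^{-tH^{\rm env}}$ whose times add up to $\tau/2$.

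For a vector $v$ on $A$, regard $\langle v|$ as a map from the full Hilbert space to that of the environment. For $2\le m\le\infty$, the triangle inequality gives

$$
\big\|\langle v|e^{-\tau H/2}\big\|_m^2\le e^{g\tau}\,\langle v|\Gamma|v\rangle\,\sup_\omega\|N_\omega\|_m^2. \tag{3.11}
$$

*Finite $\beta$.* It suffices to treat the states (2.4). Let $Z=\operatorname{Tr}e^{-\beta H}$ and $Z^{\rm env}=\operatorname{Tr}e^{-\beta H^{\rm env}}$, and take $m=2\beta/\tau$. Split $e^{-\beta H/2}=e^{-\tau H/2}e^{-(\beta-\tau)H/2}$. Hölder's inequality gives

$$
\langle v|\sigma_A|v\rangle=Z^{-1}\big\|\langle v|e^{-\beta H/2}\big\|_2^2\le Z^{-\tau/\beta}\,\big\|\langle v|e^{-\tau H/2}\big\|_m^2.
$$

As in (3.4), we have $\|N_\omega\|_m^2\le(Z^{\rm env})^{\tau/\beta}$. Also $Z\ge e^{-\beta g}Z^{\rm env}\prod_iZ_{A^i}(\beta)$. Combining these bounds with (3.11) proves (3.10).

*Ground states.* In the GNS representation, $\sigma$ is a unit vector $\Omega$, and the dynamics has a generator $H\ge0$ with $H\Omega=0$. The Hilbert space factorizes into that of $A$ and an environment.

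Subtracting the bounded operator $H_A+W_A$ from $H$ gives a dynamics that fixes every observable of $A$. Hence $H$ has the form assumed above. From $H-W\ge-g$ we get $H^{\rm env}\ge-g-\sum_iE_{A^i}$, and so

$$
\|N_\omega\|_\infty^2\le e^{\tau(g+\sum_iE_{A^i})}.
$$

Since $\langle v|\sigma_A|v\rangle=\|\langle v|e^{-\tau H/2}\Omega\|^2$, the claim follows from (3.11) with $m=\infty$. $\blacksquare$

*Proof of Theorem 1.* The quantity $\operatorname{Tr}M^\alpha$ is monotone in $M\ge0$. Lemma 1 and Lemma 2 with $n=1$ therefore give, for every finite $\tau\le\beta$,

$$
\log\operatorname{Tr}\sigma_A^\alpha\le\alpha\tau F_A(\beta)+\log Z_A(\alpha\tau)+2\big(\alpha+\max(1,\alpha)\big)\tau w_A.
$$

Taking $\tau=\beta$ proves the upper bound in (a). The lower bound follows by inserting the first inequality of (2.5) in $\operatorname{Tr}e^{-\alpha K_A}$. Taking $\tau=b/\alpha$ and using $F_A(\beta)\le E_A$ proves (b). $\blacksquare$

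## 4 Measurements at finite temperature

Throughout this section, $\rho$ and $\sigma$ are equilibrium states of the same interaction at finite inverse temperatures $\beta_2$ and $\beta_1$. Their RDMs need not commute, and Theorem 1 says nothing about their eigenvectors. For this problem, the spectra together with (2.5) are enough.

### 4.1 Distinguishing measures

**Theorem 2.** *Let $\bar\beta=\max(\beta_1,\beta_2)$ and $\beta_\theta=\theta\beta_2+(1-\theta)\beta_1$, where $0<\theta<1$. For every finite region $A$,*

$$
\Big|\log\operatorname{Tr}\rho_A^\theta\sigma_A^{1-\theta}-\log\frac{Z_A(\beta_\theta)}{Z_A(\beta_2)^\theta Z_A(\beta_1)^{1-\theta}}\Big|\le4\bar\beta\,w_A, \tag{4.1}
$$

$$
\big|S(\rho_A\|\sigma_A)-S(\rho_A\|\gamma_A^{\beta_1})\big|\le6\bar\beta\,\frac{\beta_1}{\beta_2}\,w_A. \tag{4.2}
$$

*Proof.* Put $\eta=\theta\beta_2/\beta_\theta$. Hölder's inequality gives

$$
\operatorname{Tr}\rho_A^\theta\sigma_A^{1-\theta}\le\big(\operatorname{Tr}\rho_A^{\beta_\theta/\beta_2}\big)^\eta\big(\operatorname{Tr}\sigma_A^{\beta_\theta/\beta_1}\big)^{1-\eta}.
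$$

Applying (3.1) to both factors proves the upper bound in (4.1). By the Golden–Thompson inequality, the left side is at least $\operatorname{Tr}\exp(\theta\log\rho_A+(1-\theta)\log\sigma_A)$. Applying (2.5) to both logarithms proves the lower bound.

The difference in (4.2) equals $\rho(K_A)-\beta_1\rho(H_A)-\log Z_A(\beta_1)$. By (2.5) it is at most $2\beta_1w_A$. For the other direction take $\alpha=\beta_2/\beta_1$. The Gibbs variational principle gives

$$
\alpha\,\rho(K_A)\ge S(\rho_A)-\log\operatorname{Tr}\sigma_A^\alpha. \tag{4.3}
$$

The second bound in (2.5), applied to $\rho$, says that $S(\rho_A)\ge\beta_2\rho(H_A)+\log Z_A(\beta_2)-2\beta_2w_A$. Inserting this and (3.1) in (4.3), and dividing by $\alpha$, finishes the proof. $\blacksquare$

This applies to the evenly spaced subsystems suggested in [1]. Let the interaction be translation invariant, and let $A$ consist of $n$ translates of a cube $C$ of side $\ell$, at mutual distances greater than $r$. Then $Z_A=Z_C^n$ and $w_A=nw_C$. Using (4.1) for both $A$ and $C$ gives

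$$
\Big|\frac1n\log\operatorname{Tr}\rho_A^\theta\sigma_A^{1-\theta}-\log\operatorname{Tr}\rho_C^\theta\sigma_C^{1-\theta}\Big|\le8\bar\beta\,w_C. \tag{4.4}
$$

For these measures, the cubes behave as independent copies up to $O(1/\ell)$ per site. The bound is uniform in $n$ and holds at critical points.

### 4.2 Asymmetric testing

For the rest of this section the interaction is translation invariant, and $A$ is a cube of side $\ell\to\infty$.

**Theorem 3.** *Suppose that $\rho$ is ergodic, with energy density $u$. For every $0<\varepsilon<1$,*

$$
\lim\frac{D_H^\varepsilon(\rho_A\|\sigma_A)}{|A|}=\lim\frac{S(\rho_A\|\sigma_A)}{|A|}=(\beta_1-\beta_2)\,u+p(\beta_1)-p(\beta_2). \tag{4.5}
$$

*This exponent is attained by spectral projectors of $K_A$.*

In particular, nothing is lost at leading order by measuring in the eigenbasis of $\sigma_A$, as the likelihood ratio test of [1] does. We prove a slightly more general statement, which we will use again.

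**Lemma 3.** *Let $\mu_A$ be states with $\mu_A(H_A)/|A|\to u$ and sharp entropy density $s=p(b)+bu$, for some $b>0$. Put $\kappa=\beta_1u+p(\beta_1)$. Then $K_A/|A|\to\kappa$ in mean under $\mu_A$, and $D_H^\varepsilon(\mu_A\|\sigma_A)/|A|\to\kappa-s$. The latter limit is attained by spectral projectors of $K_A$.*

*Proof.* Take $\alpha=b/\beta_1$. By (3.1),

$$
\frac1{|A|}\log\operatorname{Tr}\sigma_A^\alpha\longrightarrow p(b)-\alpha p(\beta_1)=s-\alpha\kappa. \tag{4.6}
$$

Hence, for each real $y$, the number of eigenvalues of $K_A$ that are at most $(\kappa+y)|A|$ is bounded by $e^{(s+\alpha y+o(1))|A|}$. For $y<0$, the corresponding spectral projector has vanishing $\mu_A$-probability by (2.6).

Let $\xi\ge0$ be the outcome of measuring $K_A/|A|$ in $\mu_A$. We have shown that $\mathbb E(\kappa-\xi)_+\to0$. By (2.5), $\limsup\mathbb E\,\xi\le\kappa$. Together these give $\mathbb E|\xi-\kappa|\to0$.

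Fix $\delta>0$, and let $Q$ be the spectral projector for $|\xi-\kappa|\le\delta$. Then $\mu_A(Q)\to1$, and the eigenvalue count gives

$$
\operatorname{Tr}\sigma_AQ\le e^{-(\kappa-\delta)|A|}\,e^{(s+\alpha\delta+o(1))|A|}.
$$

For the converse, take $\mu_A'$ from (2.6). Then

$$
\sigma_A\ge e^{-(\kappa+\delta)|A|}\,Q\ge e^{-(\kappa-s+2\delta)|A|}\,Q\mu_A'Q,
$$

while

$$
\|Q\mu_A'Q-\mu_A\|_1\le\|\mu_A'-\mu_A\|_1+2\sqrt{\mu_A(1-Q)}\to0.
$$

So every test with $\mu_A(T)\ge1-\varepsilon$ has $\operatorname{Tr}\sigma_AT\ge(1-\varepsilon-o(1))\,e^{-(\kappa-s+2\delta)|A|}$. Letting $\delta\to0$ in both bounds proves the lemma. $\blacksquare$

Theorem 3 follows by taking $\mu_A=\rho_A$ and $b=\beta_2$, and using $S(\rho_A\|\sigma_A)=\rho(K_A)-S(\rho_A)$.

### 4.3 Symmetric testing and the error trade-off

Here neither state needs to be ergodic or translation invariant. We take $\beta_2<\beta_1$; the opposite case follows by exchanging the hypotheses.

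**Theorem 4.** *For $b\in[\beta_2,\beta_1]$ and $u\in-\partial p(b)$, put $s=p(b)+bu$ and $R_i=\beta_iu+p(\beta_i)-s$. The rank test $T_k(\sigma_A)$ with $k=e^{s|A|}$ satisfies*

$$
P_{\rm I}\le e^{-(R_2-o(1))|A|},\qquad P_{\rm II}\le e^{-(R_1-o(1))|A|}.
$$

*For every $\delta>0$ and all large $\ell$, no test has both $P_{\rm I}\le e^{-(R_2+\delta)|A|}$ and $P_{\rm II}\le e^{-(R_1+\delta)|A|}$. The Chernoff exponent is*

$$
-\lim\frac{\log\min_T(P_{\rm I}+P_{\rm II})}{|A|}=\sup_{0<\theta<1}\big[\theta p(\beta_2)+(1-\theta)p(\beta_1)-p(\beta_\theta)\big]. \tag{4.7}
$$

*Proof.* Use (2.3) with $\alpha=b/\beta_1\le1$ for $\sigma_A$, and with $\alpha=b/\beta_2\ge1$ for $\rho_A$. Equation (4.6) and its analogue for $\rho_A$ give the stated errors.

For the converse, write $u=fu_++(1-f)u_-$, where $u_\pm$ are the endpoints of $-\partial p(b)$ and $0\le f\le1$. Cut $A$ into two boxes with volume fractions tending to $f$ and $1-f$, omitting one box if its fraction is zero. Let $\mu_A$ be the product of the RDMs, on these boxes, of ergodic equilibrium states at $b$ with energy densities $u_\pm$.

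This sequence has energy density $u$ and sharp entropy density $s$. Applying Lemma 3 once to $\sigma$ and once to $\rho$ gives

$$
\frac{D_H^{1/2}(\mu_A\|\sigma_A)}{|A|}\to R_1,\qquad\frac{D_H^{1/2}(\mu_A\|\rho_A)}{|A|}\to R_2.
$$

Every test has $\mu_A(T)\ge\frac12$ or $\mu_A(1-T)\ge\frac12$. In the first case $P_{\rm II}\ge e^{-(R_1+o(1))|A|}$, and in the second $P_{\rm I}\ge e^{-(R_2+o(1))|A|}$.

Finally, the bracket in (4.7) is concave and tends to zero at both endpoints, so it has an interior maximizer $\theta$. Optimality provides $u\in-\partial p(\beta_\theta)$ with $p(\beta_2)+\beta_2u=p(\beta_1)+\beta_1u$. For this $u$ and $b=\beta_\theta$ we have $R_1=R_2$. Their common value equals $\theta R_2+(1-\theta)R_1$, which is the bracket. $\blacksquare$

## 5 Measurements near the ground state

### 5.1 The tail of the entanglement spectrum

For a ground state we are free to optimize (3.2) over $\alpha$. Translation invariance is not needed for this.

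**Corollary 1.** *Let $\sigma$ be a ground state, $A$ a finite region and $b>0$. Put $S_*=\Sigma_A(b)+2bw_A$. If $\log k\ge S_*+4bw_A$, the $k$-th largest eigenvalue of $\sigma_A$ obeys*

$$
\lambda_k\le\exp\Big(-\frac{(\log k-S_*)^2}{8bw_A}\Big). \tag{5.1}
$$

*Every state $\rho_A$ with $S(\rho_A)\ge S_*+4bw_A$ obeys*

$$
S(\rho_A\|\sigma_A)\ge\frac{(S(\rho_A)-S_*)^2}{8bw_A}-S(\rho_A). \tag{5.2}
$$

*Proof.* Put $\Delta=\log k-S_*$. From $k\lambda_k^\alpha\le\operatorname{Tr}\sigma_A^\alpha$ and (3.2),

$$
-\log\lambda_k\ge\frac\Delta\alpha-\frac{2bw_A}{\alpha^2}.
$$

Choosing $\alpha=4bw_A/\Delta\le1$ gives (5.1).

For (5.2) we may assume that $\rho_A$ is supported within the support of $\sigma_A$, since otherwise the relative entropy is infinite. Then (4.3) gives the same lower bound for $\rho_A(K_A)$, now with $\Delta=S(\rho_A)-S_*$. $\blacksquare$

Gaussian decay in $\log k$ is familiar from the entanglement spectrum of conformal field theory [25]. Here it holds as an upper bound, beyond a thermodynamic threshold, for all interactions (2.1). If the excess entropy in (5.2) is extensive, the bound has the order of the squared volume divided by the area, which is $\ell^{d+1}$.

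### 5.2 A test with superexponentially small error

We now turn this into a measurement. Applying the rank test to the envelope gives a projector that is the same for all ground states, and whose error bounds multiply over disjoint cubes.

**Theorem 5.** *Let the interaction be translation invariant, and let $s>s_0$. There are positive constants $c,\beta_0,\ell_0$, depending only on the interaction and on $s$, with the following property. For every $\ell\ge\ell_0$ and $\beta\in[\beta_0,\infty]$, there is a projector $T$ on the cube $A$ of side $\ell$ such that:*

*(i) The rank of $1-T$ is at most $e^{s|A|}$. Hence $\rho(1-T)\to0$ as $\ell\to\infty$ for every ergodic state $\rho$ with entropy density greater than $s$.*

*(ii) For every equilibrium state $\sigma$ at $\beta$, and translates $T^1,\dots,T^n$ of $T$ to any $n$ disjoint cubes,*

$$
\sigma(T^1\otimes\cdots\otimes T^n)\le\exp\big(-c\,n\,\ell^d\min(\beta,\ell)\big). \tag{5.3}
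$$

*In particular, for such a $\rho$ and any ground state $\sigma$, we have $D_H^\varepsilon(\rho_A\|\sigma_A)\ge c\,\ell^{d+1}$ for each $0<\varepsilon<1$ and all large $\ell$.*

*Proof.* Let $\delta=(s-s_0)/3$. Choose $b$ and $\ell_0$ so that $\Sigma_A(b)\le(s_0+\delta)|A|$ for all $\ell\ge\ell_0$. Set

$$
c_1=\frac{\delta}{8drJ},\qquad\beta_0=\frac{2bs}\delta,\qquad\tau=\min(\beta,c_1\ell),\qquad\alpha=\frac b\tau.
$$

Increase $\ell_0$ so that $c_1\ell_0\ge\beta_0$. Then $\tau\ge\beta_0\ge b$, so $\alpha\le1$. Also $4\tau w_A\le\delta|A|$.

Let $M=e^{\tau(E_A+2w_A)}\,\Gamma_A$. By Lemma 1,

$$
\log\operatorname{Tr}M^\alpha\le\Sigma_A(b)+2bw_A+2\tau w_A\le(s-\delta)|A|.
$$

Take $T=T_k(M)$ with $k=e^{s|A|}$. Part (i) holds by construction and (2.6). By (2.3) and $\tau\ge\beta_0$,

$$
\operatorname{Tr}MT\le\exp\Big(s|A|-\frac{\delta\tau}b|A|\Big)\le\exp\Big(-\frac{\delta\tau}{2b}|A|\Big).
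$$

By Lemma 2, the RDM of $\sigma$ on the $n$ cubes is at most $M^{\otimes n}$. The left side of (5.3) is therefore at most $(\operatorname{Tr}MT)^n$. This proves (ii) with $c=\delta\min(1,c_1)/2b$. $\blacksquare$

An ergodic thermal state at $\beta_2$ with energy density $u>u_0$ is an admissible null state for a suitable $s$. Indeed, its entropy density is $p(\beta_2)+\beta_2u\ge s_0+\beta_2(u-u_0)$.

To use $n$ cubes of one sample, measure $T$ on each, and accept $\rho$ if at least half of them accept. Markov's inequality gives $P_{\rm I}\le2\rho(1-T)$. A union bound over the sets of $\lceil n/2\rceil$ cubes gives

$$
P_{\rm II}\le2^n\exp\big(-\tfrac c2\,n\,\ell^d\min(\beta,\ell)\big).
$$

For large $\ell$ this is (1.3), with a smaller constant. The cubes may be adjacent, and only classical outcomes are combined.

### 5.3 Examples

#### 5.3.1 The XY chain and optimality

If $\sigma_A\ge e^{-L}$, then $D_H^\varepsilon(\rho_A\|\sigma_A)\le L-\log(1-\varepsilon)$ for every $\rho_A$, because an admissible test has trace at least $1-\varepsilon$. By (2.5) we can always take $L=|A|(\log q+4\beta J)$. So the order of the exponent in Theorem 5 is optimal in every model when $\beta_0\le\beta\le\ell$.

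For $\beta\ge\ell$, consider the isotropic XY chain of [1, section 6.3.3]. The RDM of an interval is a free fermion state. Its correlation matrix $C$ is the $\ell\times\ell$ Toeplitz matrix with symbol $(1+e^{\beta\cos\phi})^{-1}$, and $\beta=\infty$ is allowed. Each eigenvalue of $\sigma_A$ is a product of $\ell$ factors, each of which is an eigenvalue of $C$ or of $1-C$. Both matrices have symbols that are at least $\frac12$ on a half circle $I$.

Let $f$ be a polynomial of degree less than $\ell$ whose coefficient vector has unit norm. Then $\sup_{|z|=1}|f(z)|\ge1$. Take $\ell$ points $z_j\in I$ with angular spacing $\pi/\ell$, so that $|z_j-z_k|\ge2|j-k|/\ell$. Lagrange interpolation gives

$$
1\le\sum_{j=0}^{\ell-1}\frac{\ell^{\ell-1}}{j!\,(\ell-1-j)!}\,|f(z_j)|\le\frac{(2e)^\ell}2\Big(\sum_j|f(z_j)|^2\Big)^{1/2}.
$$

Squaring, and integrating over a common shift of the points through the angle $\pi/\ell$, we get

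$$
\frac1{4\pi}\int_I|f(e^{i\phi})|^2\,d\phi\ge\frac1\ell(2e)^{-2\ell}\ge e^{-4\ell}.
$$

Thus $C$ and $1-C$ are both at least $e^{-4\ell}$, and $\sigma_A\ge e^{-4\ell^2}$ at every temperature. For decoupled parallel chains in $d$ dimensions, $\sigma_A\ge e^{-4\ell^{d+1}}$. The power $d+1$ therefore cannot be increased.

#### 5.3.2 Energy cannot replace entropy

The Bisognano–Wichmann form suggests that extensive *energy* should already force a relative entropy of order $\ell^{d+1}$. In the generality of Corollary 1 this is false.

Place qubits on the lattice. Label the $N=\ell^d$ sites of $A$ along a nearest-neighbor path that continues to a site $N+1$ outside $A$. Let $n_x=|1\rangle\langle1|_x$, let $X_j$ be the spin flip, and take

$$
H=\sum_xn_x-\frac14\sum_{j=1}^{N+1}n_{j-1}X_j(1-n_{j+1}),
$$

with the conventions $n_0=1$ and $n_{N+2}=0$. This interaction is not translation invariant and depends on $\ell$, but $r$ and $J$ do not depend on $\ell$.

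The states $|m\rangle$ in which exactly the first $m$ sites are occupied, with $0\le m\le N+1$, span an invariant subspace. On it, $H$ has diagonal entries $m$ and hopping amplitude $-\frac14$. Moreover $H\ge\frac34\sum_xn_x-\frac14$. So $H\ge\frac12$ on the orthogonal complement, and the ground state is $\sum_m\psi_m|m\rangle$, with $\psi_m>0$ and energy in $[-\frac14,0]$.

The eigenvalue equation gives $\psi_m\ge\psi_{m-1}/(4m+1)$. Starting from the largest coefficient, we find

$$
\psi_{N+1}\ge(N+2)^{-1/2}(4N+5)^{-N-1}.
$$

Let $\rho_A$ be the fully occupied state, which has energy $N$. Projecting site $N+1$ onto $|1\rangle$ shows that $\sigma_A\ge\psi_{N+1}^2\,\rho_A$. Hence $S(\rho_A\|\sigma_A)$ and $D_H^\varepsilon(\rho_A\|\sigma_A)$ are only $O(\ell^d\log\ell)$.

In the same model, $\Sigma_A(b)\le b/4+Ne^{-3b/4}$. So for any fixed $s>0$, (5.2) gives a relative entropy at least of order $\ell^{d+1}$ for every state with entropy at least $sN$.

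## 6 Discussion

Both growth laws in (1.1) have counterparts that follow from locality alone: an exact formula at nonzero temperature, and a lower bound with optimal power at zero temperature. They hold although the modular Hamiltonian can be far from its expected local form, as [8, 9] and section 5.3.2 show. What remains under control is the number of its eigenvalues below a given level.

This also marks the limits of the method. The exact exponents of section 4 concern two temperatures of one Hamiltonian. For unrelated Hamiltonians, the relative position of the eigenvectors matters. We have not obtained the second-order term involving the relative entropy variance. For $d\ge2$ it would be no larger than our area-law errors.

The coefficient of $\ell^{d+1}$ is not expected to be sharp. For a chain with conformal thermodynamics, (5.2) gives the order $\ell^2/\beta_2^3$ at large $\beta_2$, whereas (1.1) gives $\ell^2/\beta_2^2$. Our argument charges the lattice energy scale $J$ at every cut, even when only low-energy modes are excited. It would be interesting to replace this charge by one involving a propagation velocity.

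Finally, [1] asks how errors depend on the complexity of the measurement. Theorem 5 gives one direction of such a relation when complexity is measured by spatial range. Under its hypotheses, separate measurements on blocks of side $\ell$ achieve an exponent per site of order $\ell$ against a ground state. We have not proved a matching upper bound for block measurements on a much larger region, nor that the projector $T$ has a circuit of size polynomial in $\ell$. Both questions remain open.

## Appendix A: Finite environments

We prove the approximation (2.4) for a KMS state $\sigma$, using three standard facts.

1. By the Gibbs condition [21, section 6.2.2], perturbing $\sigma$ so as to remove $W_A$ gives a product state $\varphi=\gamma_A^\beta\otimes\psi$. It is a KMS state of the perturbed dynamics, so its RDMs are invertible.
2. There is a finite constant $c_0$ such that $S(\chi\|\varphi)+\beta\chi(W_A)=S(\chi\|\sigma)+c_0$ for every state $\chi$ [26, chapter 12].
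3. The relative entropy of two lattice states is the supremum of the relative entropies of their RDMs on finite regions [26].

Let $\Lambda$ be a cube containing $A$ and the support of $W_A$. Define a state on $\Lambda$ by

$$
\sigma^\Lambda\propto\exp(\log\varphi_\Lambda-\beta W_A).
$$

Its RDM on $A$ has the form (2.4), with $B=\Lambda\setminus A$ and $H^{\rm env}=-\beta^{-1}\log\psi_B$. The state $\sigma^\Lambda$ minimizes $S(\chi\|\varphi_\Lambda)+\beta\chi(W_A)$ over states $\chi$ on $\Lambda$. Therefore

$$
S(\sigma^\Lambda\|\varphi_\Lambda)+\beta\sigma^\Lambda(W_A)\le S(\sigma_\Lambda\|\varphi_\Lambda)+\beta\sigma(W_A)\le c_0,
$$

where the last step uses facts 2 and 3.

Let $\Lambda$ increase to $\mathbb Z^d$. Along a subsequence, $\sigma^\Lambda$ converges on every finite region to a state $\chi$. Monotonicity and continuity of the finite-dimensional relative entropy give $S(\chi_{\Lambda'}\|\varphi_{\Lambda'})+\beta\chi(W_A)\le c_0$ for every finite $\Lambda'$. Facts 3 and 2 then imply $S(\chi\|\sigma)\le0$. Hence $\chi=\sigma$, which proves the claim.
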